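# Drift estimation for rough processes with small noise: efficient trajectory fitting for arbitrary observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic Volterra equation with a singular kernel and a state-dependent noise of size $\varepsilon$ is observed on a set $S\subset[0,T]$, which may depend on $\varepsilon$ in any way. We estimate its drift parameter by a reweighted trajectory fitting method, and expand the error in every $\mathbf L^p$ with a remainder bound that is uniform in $S$. We also prove that the exact likelihood of the observations is locally asymptotically normal, uniformly over all closed sets $S$. The estimator is therefore efficient for fixed, irregular and high-frequency sampling. When the mesh tends to zero, however slowly, it attains the bound of the continuously observed model.

## 1 Introduction

Volterra equations with singular kernels produce processes that are rougher than Brownian motion and are not Markov. They are used in particular to model volatility [4]. We study the estimation of $\theta$, as $\varepsilon\to0$, in

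$$X^\varepsilon_t(\theta)=x_0+\varepsilon\int_0^tK(t-s)a(X_s^\varepsilon(\theta))\,dB_s+\int_0^tK(t-s)b(X^\varepsilon_s(\theta),\theta)\,ds.\tag{1}$$

The model kernel is $K_0(t)=t^{\alpha-1/2}/\Gamma(\alpha+1/2)$, with $\alpha\in(0,1/2)$.

The closest results are due to Gloter and Yoshida. In [7, Theorem 4.4] they prove that the trajectory fitting estimator (TFE), computed from the whole path, is asymptotically normal at rate $\varepsilon^{-1}$. They obtain convergence in $\mathbf L^p$ under an extra quantitative identifiability condition. The TFE is not efficient in general. In [8] they construct an efficient quasi-likelihood estimator on a regular grid by approximately inverting the kernel. In the present notation, the step $m$ of the grid must satisfy

$$m=o\big(\varepsilon^{1/(\alpha+1/2)^2}\big).\tag{2}$$

For small $\alpha$ this means almost $\varepsilon^{-4}$ observations.

For diffusions ($K=1$), minimum distance estimation is treated by Kutoyants [13]. Discrete observations are treated in [5, 16, 6], with conditions linking the mesh to $\varepsilon$. Guy, Larédo and Vergu [10] removed these conditions by using, as Genon-Catalot [5] did, the likelihood of the Gaussian approximation of the process. Their analysis uses the Markov property of that approximation, which fails for (1).

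We obtain three results.

1. For a finite observation set $S$, we construct an estimator $\hat\theta_S$ such that, when $b$ is $\mathcal C^2$,
$$\big\|\varepsilon^{-1}(\hat\theta_S-\theta^\star)-I_S^{-1}\Delta_S\big\|_{\mathbf L^p}\le C\varepsilon,\qquad \Delta_S\sim\mathcal N(0,I_S).$$
The constant depends on $S$ only through an identifiability constant (Theorem 4.4). As the mesh tends to zero, $I_S$ tends to the Fisher information of the whole path. Thus (2) is replaced by $m\to0$.

2. The matrix $I_S$ is the efficiency bound for the observation of (1) on $S$. This follows from local asymptotic normality (LAN), which we prove with an $\mathbf L^1$ error bound uniform over all closed sets $S$ (Theorem 5.1). For fixed $S$, our identifiability condition is also necessary (Proposition 5.6).

3. The original TFE converges in every $\mathbf L^p$, with an explicit speed, without the extra identifiability condition of [7] and without second derivatives of $b$ (Theorem 4.1).

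The first two results require non-degenerate noise along the limiting trajectories. Unlike the TFE, $\hat\theta_S$ uses the coefficient $a$, up to a scalar factor. It does not use $\varepsilon$.

The estimator combines classical ideas: the Gaussian approximation of [5, 10], Le Cam's one-step correction [14], and Parzen's description of generalized least squares by projections [15]. What has to be shown is that the weights remain stable however ill-conditioned the covariance matrix is.

For LAN, arguments based on transition densities, such as Gobet's [9], are not available. The total variation approximation of Dung and Hang [2] concerns one observation time. We use coupling by change of measure, a method that comes from Harnack inequalities [1, 17]. Hamaguchi [12] used it for Volterra equations to bring two solutions together as time tends to infinity. Here two solutions must coincide exactly at every point of $S$, at a cost independent of $S$. We achieve this by cutting off the memory of the kernel before the next observation time, and we bound the cost by a Hardy inequality.

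Section 2 presents the assumptions and the estimators. Consistency is proved in Section 3, asymptotic normality in Section 4, and LAN and efficiency in Section 5. Section 6 is an appendix on Volterra operators.

## 2 Model and assumptions

Let $B$ be an $r$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. In (1), $x_0$ and $b$ take values in $\mathbb R^d$, $a$ takes values in the $d\times r$ matrices, and $\varepsilon\in(0,1]$. The parameter set $\Theta\subset\mathbb R^{d_\Theta}$ is compact, and $\theta^\star$ is a fixed interior point. As in [7], $K$ is real valued and $\mathcal C^1$ on $(0,\infty)$, with

$$|K(t)|\le ct^{\alpha-1/2},\qquad |K'(t)|\le ct^{\alpha-3/2},\qquad 0<t\le T.\tag{3}$$

Transposition is denoted by $^*$. We write $K\star f(t)=\int_0^tK(t-s)f_s\,ds$, and $K\star(\Xi\,dB)$ for the corresponding stochastic convolution. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to functions on $[0,T]$, and $\|\cdot\|_{\mathbf L^p}$ refers to random variables.

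**H1.** The functions $a$ and $b$ are continuous, and globally Lipschitz in the state variable, uniformly in $\theta\in\Theta$.

Under H1, equation (1) has a unique solution. It has a continuous version, and $\|X^\varepsilon_t(\theta)\|_{\mathbf L^p}$ is bounded in $(t,\varepsilon,\theta)$ for every $p$; see [18] and [7, Section 2]. We denote by $X^0(\theta)$ the solution for $\varepsilon=0$, and set $x=X^0(\theta^\star)$.

**H2.** For some $\gamma\in(0,1]$, the function $b$ has a $\gamma$-Hölder gradient on a neighbourhood of the curve $\{(x_t,\theta^\star):t\in[0,T]\}$.

**H3.** There is an integrable function $L$ on $(0,T]$ with $L\star K=1$.

**H3′.** H3 holds with $|L(t)|\le ct^{-\alpha-1/2}$.

**H4.** The matrix $aa^*(x_t)$ is invertible for all $t\in[0,T]$.

H3 is the kernel assumption of [7], and H3′ is that of [8]. Both hold for $K_0$. If $b$ is $\mathcal C^2$, then H2 holds with $\gamma=1$.

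**The linearized equation.** Whenever $b$ is $\mathcal C^1$ near the curve $(X^0(\theta),\theta)$, put

$$A_t(\theta)=\nabla_xb(X^0_t(\theta),\theta),\qquad F_t(\theta)=\nabla_\theta b(X^0_t(\theta),\theta),\qquad \sigma_t(\theta)=a(X^0_t(\theta)).$$

For square integrable $f$, let $G_\theta f$ be the solution $y$ of $y=K\star(A(\theta)y+f)$. By Lemma 6.1, $G_\theta f(t)=\int_0^tG_\theta(t,s)f_s\,ds$ with $|G_\theta(t,s)|\le C(t-s)^{\alpha-1/2}$. In particular $\|G_\theta f\|_\infty\le C\|f\|_2$. We set $G_\theta(t,s)=0$ for $s\ge t$. By uniqueness,

$$G_\theta f=G_{\theta'}\big(f+(A(\theta)-A(\theta'))G_\theta f\big).\tag{4}$$

The parameter is omitted when it equals $\theta^\star$. Define

$$Y(\theta)=G_\theta F(\theta),\qquad Z_t=\int_0^tG(t,s)\sigma_s\,dB_s .$$

By Lemma 6.2, $Y(\theta)=\nabla_\theta X^0(\theta)$ near $\theta^\star$.

**Identifiability.** For the whole path, the condition is the following.

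**H5.** $X^0(\theta)\ne x$ for $\theta\neq\theta^\star$, and $J=\int_0^TY_t^*Y_t\,dt$ is invertible.

The hypotheses of the first part of [7, Theorem 4.4] imply H1, H2 with $\gamma=1$, H3 and H5. For H5, use [7, Lemma 2.1] and note that the matrix $\mathcal J(\theta^\star)$ there equals $2J$.

An *observation set* is a non-empty closed set $S\subset[0,T]$. Its mesh $m(S)$ is the largest length of a component of $(0,T)\setminus S$, or $0$ if there is none. The restriction of a path $y$ to $S$ is $y_S$. For $\kappa>0$, let $\mathcal S_\kappa$ be the class of observation sets such that

$$\max_{t\in S}|X^0_t(\theta)-x_t|\ge\kappa|\theta-\theta^\star|\quad\text{for all }\theta\in\Theta.$$

Let $\mathcal M_\kappa$ be the class of probability measures $\mu$ on $[0,T]$ for which the same inequality holds with the $L^2(\mu)$ norm on the left.

**Lemma 2.1.** *Assume H1 and H2.*

1. *An observation set $S$ belongs to some $\mathcal S_\kappa$ if and only if $X^0_S(\theta)\neq x_S$ for all $\theta\ne\theta^\star$ and $Y_Se\ne0$ for all $e\neq0$.*
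2. *Under H5, there are $\kappa,m_0>0$ such that $dt/T\in\mathcal M_\kappa$, and $S\in\mathcal S_\kappa$ whenever $m(S)\le m_0$.*
3. *If $S\in\mathcal S_\kappa$ and finite sets $S_n$ increase to a dense subset of $S\setminus\{0\}$, then $S_n\in\mathcal S_{\kappa/2}$ for large $n$.*

The proof is in the Appendix.

**The information of an observation set.** Assume H4. For $\theta$ near $\theta^\star$, set

$$\sigma^\dagger(\theta)=\sigma(\theta)^*(\sigma(\theta)\sigma(\theta)^*)^{-1},\qquad h(\theta)=\sigma^\dagger(\theta)F(\theta),\qquad\mathcal T_\theta g=G_\theta(\sigma(\theta)g),$$

where $g\in\mathcal H:=L^2([0,T],\mathbb R^r)$. Operators act column by column on matrix functions, so $\mathcal T_\theta h(\theta)=Y(\theta)$. Let

$$\mathcal N_S(\theta)=\{g\in\mathcal H:\ \mathcal T_\theta g=0\text{ on }S\},$$

and let $\Pi_S(\theta)$ be the orthogonal projection onto $\mathcal N_S(\theta)^\perp$. We define

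$$h_S(\theta)=\Pi_S(\theta)h(\theta),\qquad I_S(\theta)=\int_0^Th_S(\theta)^*h_S(\theta)\,dt,\qquad \Delta_S=\int_0^Th_S^*\,dB .$$

The space $\mathcal N_S^\perp$ is the closed span of the functions $s\mapsto\sigma_s^*G(t,s)^*w$, with $t\in S$ and $w\in\mathbb R^d$. Hence

$$\sigma^\dagger\sigma h_S=h_S.\tag{5}$$

The corresponding objects for the whole path are

$$I=\int_0^Th^*h\,dt=\int_0^TF_t^*(\sigma_t\sigma_t^*)^{-1}F_t\,dt,\qquad\Delta=\int_0^Th^*\,dB .$$

The next result is also proved in the Appendix.

**Proposition 2.2.** *Assume H1–H4. Then $I_S\le I$, and $I_S\to I$ as $m(S)\to0$. If H3′ holds and $\gamma=1$, then $|I-I_S|\le Cm(S)$. This order is sharp: for $K=K_0$, $m=T/n$, $S=\{m,2m,\dots,T\}$ and $e\in\mathbb R^{d_\Theta}$,*

$$e^*(I-I_S)e\ge\Big(\frac{1-2\alpha}{1+2\alpha}\Big)^2|h(T)e|^2\,m+o(m),$$

*where $h(T)=\sigma_T^\dagger F_T$.*

**The estimators.** Let $X$ denote the observed process. The TFE associated with $\mu$ is

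$$\hat\theta^\mu\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\int|X_t-X^0_t(\vartheta)|^2\mu(dt).$$

The estimator of [7] corresponds to $\mu=dt/T$. All minimizers are chosen measurably.

For a finite set $S\subset(0,T]$, we first compute

$$\tilde\theta\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\ \max_{t\in S}|X_t-X^0_t(\vartheta)|.$$

Let $\Sigma_S(\vartheta)$ be the matrix with blocks $\int_0^TG_\vartheta(t,s)\sigma_s(\vartheta)\sigma_s(\vartheta)^*G_\vartheta(t',s)^*ds$, for $t,t'\in S$. Regarding $y_S$ as a column vector, put

$$\ell_\vartheta(y)=\big(Y_S(\vartheta)^*\Sigma_S(\vartheta)^{-1}Y_S(\vartheta)\big)^{-1}Y_S(\vartheta)^*\Sigma_S(\vartheta)^{-1}y_S .$$

The *reweighted TFE* is

$$\hat\theta_S=\tilde\theta+\ell_{\tilde\theta}\big(X-X^0(\tilde\theta)\big).\tag{6}$$

If the right-hand side is undefined or lies outside $\Theta$, we set $\hat\theta_S=\tilde\theta$. Formula (6) is one Gauss–Newton step for trajectory fitting in the metric $\Sigma_S(\tilde\theta)^{-1}$.

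Throughout, constants $C$ may depend on the model and on $\theta^\star$, $p$ and $\kappa$. They never depend on $\varepsilon$, $\theta$, $S$ or $\mu$.

## 3 Consistency

In Sections 3 and 4 the observed process is $X=X^\varepsilon(\theta)$, with $\theta\in\Theta$ arbitrary, and we write

$$\delta=\varepsilon+|\theta-\theta^\star|,\qquad W=\|X-x\|_\infty .$$

Allowing $\theta\neq\theta^\star$ gives the local uniformity needed for efficiency.

**Lemma 3.1.** *Assume H1 and H2, and let $p\ge1$. The function*

$$R_t(z,\vartheta)=b(z,\vartheta)-b(x_t,\theta^\star)-A_t(z-x_t)-F_t(\vartheta-\theta^\star)$$

*satisfies, on $[0,T]\times\mathbb R^d\times\Theta$,*

$$|R_t(z,\vartheta)|\le C\big(|z-x_t|+|\vartheta-\theta^\star|\big)^{1+\gamma}.\tag{7}$$

*Moreover $\|W\|_{\mathbf L^p}\le C\delta$, and*

$$X_t-x_t=\int_0^tG(t,s)\Big[\big(F_s(\theta-\theta^\star)+R_s(X_s,\theta)\big)ds+\varepsilon a(X_s)\,dB_s\Big],\tag{8}$$

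$$\Big\|\,\|X-x-Y(\theta-\theta^\star)-\varepsilon Z\|_\infty\Big\|_{\mathbf L^p}\le C\delta^{1+\gamma}.\tag{9}$$

*These statements also hold for $\varepsilon=0$.*

Here and below, expressions such as $Y(\theta-\theta^\star)$ and $A_t(z-x_t)$ are matrix products.

*Proof.* If $|z-x_t|+|\vartheta-\theta^\star|$ is below a small constant, (7) follows from H2 and the mean value theorem. Otherwise it follows from $|R_t(z,\vartheta)|\le C(1+|z-x_t|)$.

By H1, and (7) with $z=x_t$, we have $|b(z,\theta)-b(x_t,\theta^\star)|\le C(|z-x_t|+|\theta-\theta^\star|)$. Thus

$$|X-x|\le\varepsilon\|K\star(a(X)dB)\|_\infty+C|\theta-\theta^\star|+C|K|\star|X-x| .$$

Parts 1 and 2 of Lemma 6.1 give the bound on $W$, and part 3 gives (8).

The process $y=X-x-Y(\theta-\theta^\star)-\varepsilon Z$ solves

$$y=K\star(Ay+R(X,\theta))+\varepsilon K\star((a(X)-\sigma)dB).$$

By Lemma 6.1 and (7), $\|y\|_\infty$ has $\mathbf L^p$ norm at most $C(\delta^{1+\gamma}+\varepsilon\delta)$. Since $\delta$ is bounded, (9) follows. ∎

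**Proposition 3.2.** *Assume H1 and H2. Let $\mu\in\mathcal M_\kappa$, and let $S\in\mathcal S_\kappa$ be finite. Then $|\hat\theta^\mu-\theta^\star|$ and $|\tilde\theta-\theta^\star|$ are at most $2W/\kappa$. In particular their $\mathbf L^p$ norms are at most $C\delta$.*

*Proof.* Comparing the contrast at its minimizer and at $\theta^\star$ gives $\|X-X^0(\hat\theta^\mu)\|_{L^2(\mu)}\le W$. Hence

$$\kappa|\hat\theta^\mu-\theta^\star|\le\|X^0(\hat\theta^\mu)-x\|_{L^2(\mu)}\le2W.$$

The argument for $\tilde\theta$ is the same. ∎

## 4 Asymptotic normality of the estimators

We begin with the unweighted TFE, for which the noise may be degenerate. We denote by $U$ the ball around $\theta^\star$ given by Lemma 6.2.

**Theorem 4.1.** *Assume H1 and H2. Let $\mu\in\mathcal M_\kappa$ and $J_\mu=\int Y^*Y\,d\mu$. Then, for all $p\ge1$,*

$$\Big\|\hat\theta^\mu-\theta-\varepsilon J_\mu^{-1}\int Y^*Z\,d\mu\Big\|_{\mathbf L^p}\le C\delta^{1+\gamma}.$$

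*Proof.* Letting the parameter tend to $\theta^\star$ in the definition of $\mathcal M_\kappa$ gives $J_\mu\ge\kappa^2\,\mathrm{Id}$.

By Proposition 3.2, there is $w_0>0$ such that $\hat\theta^\mu$ is interior to $U$ when $W\le w_0$. In that case

$$\int Y(\hat\theta^\mu)^*\big(X-X^0(\hat\theta^\mu)\big)\,d\mu=0 .$$

We have $\|Y(\hat\theta^\mu)-Y\|_\infty\le CW^\gamma$ and $\|X-X^0(\hat\theta^\mu)\|_{L^2(\mu)}\le W$. Expanding $X^0(\hat\theta^\mu)$ by (9) with $\varepsilon=0$, we obtain

$$\Big|J_\mu(\hat\theta^\mu-\theta^\star)-\int Y^*(X-x)\,d\mu\Big|\le CW^{1+\gamma}.$$

This inequality also holds when $W>w_0$, because its left-hand side is always at most $CW$. It remains to insert (9). ∎

Take $\mu=dt/T$ and $\theta=\theta^\star$. The variable $J^{-1}\int_0^TY^*Z\,dt$ is the limit in [7, Theorem 4.4]. So the hypotheses that give convergence in probability there already give an error $O(\varepsilon)$ in every $\mathbf L^p$.

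We turn to the reweighted estimator. Under H4, we shrink $U$ so that $\sigma^\dagger(\vartheta)$ is bounded and Lipschitz on $U$. The next lemma is the reason why no estimate on $\Sigma_S^{-1}$ is needed.

**Lemma 4.2.** *Assume H1, H2 and H4. For every observation set $S$ and all $\vartheta,\vartheta'\in U$, the operator norm of $\Pi_S(\vartheta)-\Pi_S(\vartheta')$ is at most $C|\vartheta-\vartheta'|^\gamma$.*

*Proof.* For $g\in\mathcal H$, set

$$Vg=\sigma^\dagger(\vartheta')\big[(\sigma(\vartheta)-\sigma(\vartheta'))g+(A(\vartheta)-A(\vartheta'))\mathcal T_\vartheta g\big].$$

This operator does not depend on $S$, and $\|V\|\le C|\vartheta-\vartheta'|^\gamma$. By (4), $\mathcal T_{\vartheta'}(g+Vg)=\mathcal T_\vartheta g$. Hence $\mathrm{Id}+V$ maps $\mathcal N_S(\vartheta)$ into $\mathcal N_S(\vartheta')$.

Write $\Pi,\Pi'$ for the two projections. Then $\Pi'(\mathrm{Id}-\Pi)=-\Pi'V(\mathrm{Id}-\Pi)$ has norm at most $C|\vartheta-\vartheta'|^\gamma$. The same bound holds for its adjoint $(\mathrm{Id}-\Pi)\Pi'$ and, by symmetry, for $\Pi(\mathrm{Id}-\Pi')$. Finally,

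$$\Pi-\Pi'=\Pi(\mathrm{Id}-\Pi')-(\mathrm{Id}-\Pi)\Pi'.\qquad∎$$

Write $\ell_\vartheta(y)=\sum_{t\in S}w_t(\vartheta)y_t$, and define

$$k_\vartheta(s)=\sum_{t\in S}w_t(\vartheta)G(t,s).$$

Here $G$ is taken at $\theta^\star$, so that $\ell_\vartheta(Gf)=\int_0^Tk_\vartheta f\,ds$.

**Lemma 4.3.** *Assume H1–H4. There is a closed ball $U_\kappa\subset U$ centred at $\theta^\star$ with the following properties, for every finite $S\subset(0,T]$ in $\mathcal S_\kappa$. The weights $w_t$ are well defined and continuous on $U_\kappa$. For $\vartheta,\vartheta'\in U_\kappa$,*

$$|I_S(\vartheta)^{-1}|+\|k_\vartheta\|_2\le C,\qquad\|k_\vartheta-k_{\vartheta'}\|_2\le C|\vartheta-\vartheta'|^\gamma .$$

*Moreover $\int_0^Tk_{\theta^\star}F\,ds=\mathrm{Id}$ and $k_{\theta^\star}\sigma=I_S^{-1}h_S^*$.*

*Proof.* For a unit vector $e$, we have $Ye=\mathcal T(h_Se)$ on $S$. Therefore

$$\kappa\le\max_{t\in S}|Y_te|\le C\|h_Se\|_2,$$

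which bounds $I_S^{-1}$. By Lemma 4.2, $h_S(\vartheta)$ is $\gamma$-Hölder in $\vartheta$ for the norm $\|\cdot\|_2$, uniformly in $S$. So $I_S(\vartheta)^{-1}$ is bounded and $\gamma$-Hölder on a ball $U_\kappa$ independent of $S$.

Let $\mathcal T^S_\vartheta g=(\mathcal T_\vartheta g)_S$. If $\varphi$ is $\mathcal C^1$ and $\varphi_0=0$, then H3 gives

$$\varphi=K\star(L\star\varphi')=\mathcal T_\vartheta\big(\sigma^\dagger(\vartheta)[L\star\varphi'-A(\vartheta)\varphi]\big).$$

Hence $\mathcal T^S_\vartheta$ is onto. It follows that $\Sigma_S(\vartheta)=\mathcal T^S_\vartheta(\mathcal T^S_\vartheta)^*$ is invertible and that

$$\Pi_S(\vartheta)=(\mathcal T^S_\vartheta)^*\Sigma_S(\vartheta)^{-1}\mathcal T^S_\vartheta .$$

Since $Y_S(\vartheta)=\mathcal T^S_\vartheta h(\vartheta)$, we get $Y_S(\vartheta)^*\Sigma_S(\vartheta)^{-1}Y_S(\vartheta)=I_S(\vartheta)$. The weights are thus well defined, and they are continuous by (4).

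These formulas and (4) give

$$\int_0^Tk_\vartheta f\,ds=I_S(\vartheta)^{-1}\int_0^Th_S(\vartheta)^*\sigma^\dagger(\vartheta)\big[f+(A-A(\vartheta))Gf\big]ds .$$

Every factor on the right is bounded and $\gamma$-Hölder in $\vartheta$, uniformly in $S$ and in $\|f\|_2\le1$. This proves the estimates on $k_\vartheta$. At $\theta^\star$ the formula reads $k_{\theta^\star}=I_S^{-1}h_S^*\sigma^\dagger$. The last two identities follow from $\int h_S^*h=I_S$ and (5). ∎

**Theorem 4.4.** *Assume H1–H4, and let $p\ge1$ and $\kappa>0$. There is $C$ such that, for all $\varepsilon\in(0,1]$, all $\theta\in\Theta$ and all finite $S\subset(0,T]$ in $\mathcal S_\kappa$, the estimator computed from $X^\varepsilon_S(\theta)$ satisfies*

$$\big\|\hat\theta_S-\theta-\varepsilon I_S^{-1}\Delta_S\big\|_{\mathbf L^p}\le C\big(\varepsilon+|\theta-\theta^\star|\big)^{1+\gamma}.$$

*Proof.* Let $\Omega_0=\{\tilde\theta\in U_\kappa\}$. By Proposition 3.2, $\mathbb P(\Omega_0^c)\le C\delta^{4p}$. The variable in the statement is bounded in $\mathbf L^{2p}$, so $\Omega_0^c$ contributes at most $C\delta^2$.

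On $\Omega_0$, let $\bar\theta$ be the right-hand side of (6). Define

$$M(\vartheta)=\sum_{t\in S}\big(w_t(\vartheta)-w_t(\theta^\star)\big)\int_0^tG(t,s)a(X_s)\,dB_s,\qquad\vartheta\in U_\kappa.$$

Apply (8) to $X$ and to $X^0(\tilde\theta)$, and use $k_{\theta^\star}\sigma=I_S^{-1}h_S^*$. This gives

$$\begin{aligned}\bar\theta-\theta-\varepsilon I_S^{-1}\Delta_S={}&\Big(\mathrm{Id}-\int_0^Tk_{\tilde\theta}F\,ds\Big)(\tilde\theta-\theta)+\int_0^Tk_{\tilde\theta}\big[R(X,\theta)-R(X^0(\tilde\theta),\tilde\theta)\big]ds\\&+\varepsilon\int_0^Tk_{\theta^\star}(a(X)-\sigma)\,dB+\varepsilon M(\tilde\theta).\end{aligned}\tag{10}$$

By Lemma 4.3, the first term is at most $C|\tilde\theta-\theta^\star|^\gamma|\tilde\theta-\theta|$. By (7), the second is at most $C(W+\delta+|\tilde\theta-\theta^\star|)^{1+\gamma}$. Both are $O(\delta^{1+\gamma})$ in $\mathbf L^p$. The third is $O(\varepsilon\delta)$ by the Burkholder–Davis–Gundy (BDG) inequality.

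The last term needs a uniform estimate, because $\tilde\theta$ depends on all the observations. The field $M$ is continuous and vanishes at $\theta^\star$. For deterministic $\vartheta$ it equals $\int_0^T(k_\vartheta-k_{\theta^\star})a(X)\,dB$. By BDG and Lemma 4.3,

$$\|M(\vartheta)-M(\vartheta')\|_{\mathbf L^q}\le C_q|\vartheta-\vartheta'|^\gamma\quad\text{for all }q\ge2 .$$

Let $\overline M_\lambda$ be the supremum of $|M(\vartheta)|$ over $\vartheta\in U_\kappa$ with $|\vartheta-\theta^\star|\le\lambda$. Apply Kolmogorov's criterion, with $q>d_\Theta/\gamma$, to the field $z\mapsto\lambda^{-\gamma}M(\theta^\star+\lambda z)$ on the unit ball. We get $\|\overline M_\lambda\|_{\mathbf L^q}\le C_q\lambda^\gamma$ for $\lambda$ up to the radius of $U_\kappa$, and hence for all $\lambda$.

By Proposition 3.2, $\mathbb P(|\tilde\theta-\theta^\star|>2^{j-1}\delta)\le C2^{-4pj}$. The Cauchy–Schwarz inequality now yields

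$$\|M(\tilde\theta)\mathbf 1_{\Omega_0}\|_{\mathbf L^p}\le\|\overline M_\delta\|_{\mathbf L^p}+C\sum_{j\ge1}2^{-2j}\|\overline M_{2^j\delta}\|_{\mathbf L^{2p}}\le C\delta^\gamma .$$

So (10), restricted to $\Omega_0$, is $O(\delta^{1+\gamma})$ in every $\mathbf L^p$. In particular $\|(\bar\theta-\theta^\star)\mathbf 1_{\Omega_0}\|_{\mathbf L^{2p}}\le C\delta$.

Finally, on $\Omega_0$ we have $\hat\theta_S=\bar\theta$ unless $\bar\theta\notin\Theta$. As $\theta^\star$ is interior and $\Theta$ is bounded, $|\hat\theta_S-\bar\theta|\le C|\bar\theta-\theta^\star|^2$ on $\Omega_0$. This is $O(\delta^2)$ in $\mathbf L^p$. ∎

**Corollary 4.5.** *Assume H1–H5 and let $\theta=\theta^\star$. If $S_\varepsilon\subset(0,T]$ are finite sets with $m(S_\varepsilon)\to0$, at any speed, then*

$$\varepsilon^{-1}(\hat\theta_{S_\varepsilon}-\theta^\star)\longrightarrow I^{-1}\Delta\sim\mathcal N(0,I^{-1})\quad\text{in every }\mathbf L^p.$$

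*If H3′ holds and $\gamma=1$, the $\mathbf L^p$ distance to the limit is $O(\varepsilon+m(S_\varepsilon)^{1/2})$.*

*Proof.* The vector $\Delta-\Delta_S$ is centred Gaussian with covariance $I-I_S$. Combine Theorem 4.4, Lemma 2.1 and Proposition 2.2. ∎

**Remark 4.6.** Under H1–H5, the gain over [7] can be made explicit. The limit of the TFE is $\int_0^T\phi^*dB$, where $\phi_s=\sigma_s^*\int_s^TG(t,s)^*Y_t\,dt\,J^{-1}$. Since $\int\phi^*h=\mathrm{Id}$, its covariance equals

$$I^{-1}+\int_0^T(\phi-hI^{-1})^*(\phi-hI^{-1})\,ds .$$

Now $h$ is continuous and $\phi_s\to0$ as $s\to T$. So the second term is non-zero whenever $\nabla_\theta b(x_T,\theta^\star)\neq0$.

## 5 Local asymptotic normality and efficiency

The matrix $I_S$ was defined from the linearized equation. We now show that nonlinear functions of the observations carry no further information asymptotically.

In this section $X=X^\varepsilon(\theta^\star)$. Let $P^{\varepsilon,S}_\theta$ be the law of $X^\varepsilon_S(\theta)$ on $\mathcal C(S,\mathbb R^d)$. Let $\mathcal L_u^{\varepsilon,S}$ be the density of the absolutely continuous part of $P^{\varepsilon,S}_{\theta^\star+\varepsilon u}$ with respect to $P^{\varepsilon,S}_{\theta^\star}$.

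**Theorem 5.1.** *Assume H1, H2, H3′ and H4. For each $u_0>0$ there is $C$ such that*

$$\mathbb E\Big|\mathcal L_u^{\varepsilon,S}(X_S)-\exp\Big(u^*\Delta_S-\frac12u^*I_Su\Big)\Big|\le C\varepsilon^\gamma$$

*for every observation set $S$, every $\varepsilon\in(0,1]$ and every $|u|\le u_0$ with $\theta^\star+\varepsilon u\in\Theta$. Moreover the statistic $\hat\Delta_S=\mathbb E[\Delta_S\mid X_S]$ satisfies $\|\hat\Delta_S-\Delta_S\|_{\mathbf L^2}\le C\varepsilon^\gamma$.*

The proof requires several steps and is given below. We first draw the statistical consequence. A *loss* is a continuous, even function $w\ge0$ on $\mathbb R^{d_\Theta}$ with convex sublevel sets and polynomial growth.

**Corollary 5.2.** *Under the same assumptions, let $S_\varepsilon\in\mathcal S_\kappa$ be such that $I_{S_\varepsilon}\to I_\infty$. For any loss $w$ and any estimators $\check\theta_\varepsilon$ based on the observation on $S_\varepsilon$,*

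$$\lim_{u_0\to\infty}\liminf_{\varepsilon\to0}\sup_{|\theta-\theta^\star|\le\varepsilon u_0}\mathbb E_\theta\, w\big(\varepsilon^{-1}(\check\theta_\varepsilon-\theta)\big)\ge\int w\,d\mathcal N(0,I_\infty^{-1}).\tag{11}$$

*For the reweighted TFE, the supremum converges to the right-hand side for each $u_0$. If $S_\varepsilon$ is infinite, the estimator is computed on a sufficiently dense finite subset of $S_\varepsilon\setminus\{0\}$.*

The condition $I_{S_\varepsilon}\to I_\infty$ always holds along subsequences.

*Proof.* The first step of the proof of Lemma 4.3 applies to any $S\in\mathcal S_\kappa$, so $I_\infty$ is invertible. By Theorem 5.1, the experiments are LAN with rate $\varepsilon$ and information $I_\infty$. The Hájek–Le Cam theorem [11, 14] states that (11) holds for every such family.

For finite sets, the last assertion follows from Theorem 4.4. For an infinite $S$, take $S_n$ as in part 3 of Lemma 2.1. The spaces $\mathcal N_{S_n}$ decrease to $\mathcal N_S$, so $I_{S_n}\to I_S$. Choose $n$ with $S_n\in\mathcal S_{\kappa/2}$ and $|I_{S_n}-I_S|\le\varepsilon$, and apply Theorem 4.4 again. ∎

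We now construct the coupling. For $s\in S^c:=[0,T]\setminus S$, let

$$\rho(s)=\min\{t-s:\ t\in S,\ t>s\}$$

be the time to the next observation, with $\rho(s)=T$ if there is none. Fix a $\mathcal C^1$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The first lemma gives the cost of erasing the memory of the kernel.

**Lemma 5.3.** *Assume H3′. For $\varrho\in(0,T]$ there is a function $c_\varrho$, jointly measurable in $(\varrho,t)$, such that*

$$K\star c_\varrho(t)=K(t)\big(1-\chi(t/\varrho)\big),\qquad\|c_\varrho\|_2^2\le C/\varrho .$$

*Proof.* The function $\varphi(t)=K(t)(1-\chi(t/\varrho))$ is $\mathcal C^1$ and vanishes near $0$. By (3), $|\varphi'(t)|\le Ct^{\alpha-3/2}\mathbf 1_{t\ge\varrho/4}$. Put $c_\varrho=L\star\varphi'$, so that $K\star c_\varrho=\varphi$. By Young's inequality,

$$\|c_\varrho\|_2\le\|L\mathbf 1_{(0,\varrho]}\|_1\|\varphi'\|_2+\|L\mathbf 1_{(\varrho,T]}\|_2\|\varphi'\|_1\le C\big(\varrho^{1/2-\alpha}\varrho^{\alpha-1}+\varrho^{-\alpha}\varrho^{\alpha-1/2}\big).\qquad∎$$

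Fix $q>\max(4,1/\alpha)$.

**Proposition 5.4.** *Assume H1 and H3′. There are $\varepsilon_0,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $S$ be an observation set, and let $f$ be a deterministic square integrable function such that $v=K\star f$ vanishes on $S$. Then there are a continuous adapted process $\tilde X$ and a progressive process $\eta$ such that $\tilde X_S=X_S$ almost surely,*

$$\tilde X=x_0+K\star\big(b(X,\theta^\star)+f-\varepsilon\eta\big)+\varepsilon K\star(a(\tilde X)dB),\tag{12}$$

*and*

$$\sup_t\|\tilde X_t-X_t\|_{\mathbf L^q}+\big\|\,\|\eta\|_2\big\|_{\mathbf L^2}+\varepsilon^{-1}\big\|\,\|\tilde X-X-v\|_\infty\big\|_{\mathbf L^2}\le C\|f\|_2 .\tag{13}$$

*Proof.* For $s<t$, define

$$K^S(t,s)=K(t-s)\,\chi\Big(\frac{t-s}{\rho(s)}\Big)\quad\text{if }s\in S^c,\qquad K^S(t,s)=0\quad\text{if }s\in S .$$

If $K^S(t,s)\ne0$, then $t-s<\rho(s)/2$, and therefore

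$$t\in S^c\quad\text{and}\quad\rho(t)\ge\rho(s)/2.\tag{14}$$

Consider the Banach space of progressive processes, identified up to modification, with finite norm

$$N(D)=\sup_t\|D_t\|_{\mathbf L^q}+\Big(\int_{S^c}\frac{\mathbb E|D_t|^2}{\rho(t)}\,dt\Big)^{1/2}.$$

The Hardy inequality of Lemma 6.3 gives $N(v)\le C\|f\|_2$. Set

$$\Phi(D)_t=v_t+\varepsilon\int_0^tK^S(t,s)\big[a(X_s+D_s)-a(X_s)\big]dB_s ,$$

where we take progressive versions of stochastic integrals depending on a parameter. By the BDG and Minkowski inequalities,

$$\|\Phi(D)_t-\Phi(D')_t\|_{\mathbf L^q}\le C\varepsilon\|K\|_2\sup_s\|D_s-D'_s\|_{\mathbf L^q}.$$

By Itô's isometry, Fubini's theorem and (14),

$$\int_{S^c}\frac{\mathbb E|\Phi(D)_t-\Phi(D')_t|^2}{\rho(t)}\,dt\le C\varepsilon^2\|K\|_2^2\int_{S^c}\frac{\mathbb E|D_s-D'_s|^2}{\rho(s)}\,ds .$$

So $\Phi$ is a $1/2$-contraction for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of $S$ and $f$. Since $\Phi(0)=v$, its fixed point $D$ satisfies $N(D)\le C\|f\|_2$.

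Let $\Xi=a(X+D)-a(X)$. For $t\in S$, (14) gives $D_t=v_t=0$, and hence $\Xi_t=0$, almost surely. For almost every $t$, define

$$\eta_t=\int_0^t\mathbf 1_{S^c}(s)\,c_{\rho(s)}(t-s)\,\Xi_s\,dB_s .$$

By Lemma 5.3,

$$\mathbb E\|\eta\|_2^2\le C\int_{S^c}\frac{\mathbb E|D_s|^2}{\rho(s)}\,ds\le C\|f\|_2^2 .$$

In particular $\int_0^t|K(t-s)|\,\|\eta_s\|_{\mathbf L^2}\,ds<\infty$, so the stochastic Fubini theorem applies. As $\Xi$ vanishes on $S$, it gives

$$K\star\eta(t)=\int_0^t\big(K(t-s)-K^S(t,s)\big)\Xi_s\,dB_s.$$

Therefore

$$D=v+\varepsilon K\star(\Xi\,dB)-\varepsilon K\star\eta .$$

The right-hand side has a continuous version, by Lemma 6.1 and because $K$ and $\eta$ are square integrable. With this version, $\tilde X=X+D$ coincides with $X$ on $S$ and satisfies (12). The last bound in (13) follows from part 2 of Lemma 6.1 and $\|K\star\eta\|_\infty\le\|K\|_2\|\eta\|_2$. ∎

For $\theta\in\Theta$, put

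$$\zeta=\varepsilon^{-1}\big[b(\tilde X,\theta)-b(X,\theta^\star)-f\big]+\eta .\tag{15}$$

Then (12) reads $\tilde X=x_0+K\star b(\tilde X,\theta)+\varepsilon K\star(a(\tilde X)dB)-\varepsilon K\star\zeta$.

**Lemma 5.5.** *In the setting of Proposition 5.4, let $\tau$ be a stopping time with values in $[0,T]\cup\{\infty\}$. Let $\psi$ be progressive, with $\|\psi\|_2$ bounded by a constant and $a(\tilde X)\psi=\zeta$ almost everywhere on $[0,\tau\wedge T]$. Set $\mathcal E=\exp(\int_0^T\psi^*dB-\frac12\|\psi\|_2^2)$. Then, for every Borel set $\mathcal A$,*

$$0\le P^{\varepsilon,S}_\theta(\mathcal A)-\mathbb E\big[\mathcal E\,\mathbf 1_{\mathcal A}(X_S)\mathbf 1_{\tau=\infty}\big]\le\mathbb E\big[\mathcal E\,\mathbf 1_{\tau<\infty}\big].$$

*Proof.* By Novikov's criterion and Girsanov's theorem, $\tilde B=B-\int_0^\cdot\psi\,ds$ is a Brownian motion under the probability $\mathbb Q=\mathcal E\cdot\mathbb P$. Let $X'$ solve (1) under $\mathbb Q$, with parameter $\theta$ and driving noise $\tilde B$. Then $X'_S$ has law $P^{\varepsilon,S}_\theta$.

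The process $\tilde X$ satisfies the same equation at time $t$ on the event $\{t\le\tau\}$. Let $\tau_n$ be the minimum of $\tau$ and the first time at which $|\tilde X|+|X'|\ge n$. By locality of stochastic integrals and H1, the bounded function

$$y(t)=\mathbb E_{\mathbb Q}\big[|\tilde X_t-X'_t|^2\mathbf 1_{t\le\tau_n}\big]$$

satisfies $y\le CK^2\star y$. So $y=0$ by Lemma 6.1. Letting $n\to\infty$, we get $X'_S=\tilde X_S=X_S$ on $\{\tau=\infty\}$. The difference in the statement is thus $\mathbb Q(X'_S\in\mathcal A,\ \tau<\infty)$. ∎

*Proof of Theorem 5.1.* Both quantities to be estimated are bounded, so we may assume $\varepsilon\le\varepsilon_0$. Constants may depend on $u_0$. Write $\theta=\theta^\star+\varepsilon u$ and $\Lambda=\exp(u^*\Delta_S-\frac12u^*I_Su)$.

*Step 1: $\Delta_S$ is almost observable.* Take finitely many $t_i\in S$ and $w_i\in\mathbb R^d$. Let $k=\sum_iw_i^*G(t_i,\cdot)$ and $g=(k\sigma)^*$. Then $k=g^*\sigma^\dagger$, so $\|k\|_2\le C\|g\|_2$. By (8),

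$$\varepsilon^{-1}\sum_iw_i^*(X_{t_i}-x_{t_i})-\int_0^Tg^*dB=\varepsilon^{-1}\int_0^Tk\,R(X,\theta^\star)\,ds+\int_0^Tk\,(a(X)-\sigma)\,dB .$$

By Lemma 3.1, $\int g^*dB$ is therefore within $C\varepsilon^\gamma\|g\|_2$, in $\mathbf L^2$, of the space of square integrable functions of $X_S$. Such $g$ are dense in $\mathcal N_S^\perp$, so the bound extends to the columns of $h_S$. This proves $\|\hat\Delta_S-\Delta_S\|_{\mathbf L^2}\le C\varepsilon^\gamma$.

*Step 2: the coupling.* The path $v=\varepsilon\mathcal T((h-h_S)u)$ vanishes on $S$. It equals $K\star f$, where

$$f=Av+\varepsilon Fu-\varepsilon\sigma h_Su,\qquad\|f\|_2+\|v\|_\infty\le C\varepsilon .$$

Apply Proposition 5.4. By (15) and the definition of $R$,

$$\zeta-\sigma h_Su=\varepsilon^{-1}\big[A(\tilde X-X-v)+R(\tilde X,\theta)-R(X,\theta^\star)\big]+\eta .$$

From (7), (13), Lemma 3.1 and $q\ge2+2\gamma$, we deduce

$$\mathbb E\|\zeta-\sigma h_Su\|_2^2\le C\varepsilon^{2\gamma},\qquad\mathbb E\|\tilde X-x\|_\infty^2\le C\varepsilon^2.\tag{16}$$

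*Step 3: the change of measure.* By H4, there is $\lambda>0$ such that $a^\dagger(z)=a^*(aa^*)^{-1}(z)$ is defined for $|z-x_t|\le\lambda$, with $|a^\dagger(z)-\sigma_t^\dagger|\le C|z-x_t|$. Let

$$\tau=\inf\Big\{t\le T:\ |\tilde X_t-x_t|\ge\lambda\ \text{ or }\int_0^t|\zeta-\sigma h_Su|^2ds\ge1\Big\}.$$

By (16), $\mathbb P(\tau<\infty)\le C\varepsilon^{2\gamma}$. Put $\psi=a^\dagger(\tilde X)\zeta$ up to time $\tau$, and $\psi=h_Su$ afterwards. By (5),

$$\psi-h_Su=\mathbf 1_{[0,\tau]}\Big[a^\dagger(\tilde X)(\zeta-\sigma h_Su)+\big(a^\dagger(\tilde X)-\sigma^\dagger\big)\sigma h_Su\Big].$$

Hence $\|\psi\|_2\le C$ almost surely, and $\mathbb E\|\psi-h_Su\|_2^2\le C\varepsilon^{2\gamma}$.

It follows that $\mathcal E$ and $\Lambda$ are bounded in $\mathbf L^2$ and that $\|\log\mathcal E-\log\Lambda\|_{\mathbf L^2}\le C\varepsilon^\gamma$. The inequality $|e^y-e^z|\le|y-z|(e^y+e^z)$ gives $\mathbb E|\mathcal E-\Lambda|\le C\varepsilon^\gamma$. The Cauchy–Schwarz inequality gives $\mathbb E[\mathcal E\mathbf 1_{\tau<\infty}]\le C\varepsilon^\gamma$.

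*Step 4: conclusion.* Let $\hat\Lambda=\exp(u^*\hat\Delta_S-\frac12u^*I_Su)$. It is bounded in $\mathbf L^2$ by Jensen's inequality, so Step 1 gives $\mathbb E|\hat\Lambda-\Lambda|\le C\varepsilon^\gamma$. By Lemma 5.5 and Step 3,

$$\sup_{\mathcal A}\big|P^{\varepsilon,S}_\theta(\mathcal A)-\mathbb E[\hat\Lambda\,\mathbf 1_{\mathcal A}(X_S)]\big|\le C\varepsilon^\gamma .$$

Since $\hat\Lambda$ is a function of $X_S$, it is the density of the second measure with respect to $P^{\varepsilon,S}_{\theta^\star}$. So $\mathbb E|\mathcal L^{\varepsilon,S}_u(X_S)-\hat\Lambda|$ is at most twice this supremum, and the theorem follows. ∎

The same coupling shows that neither condition in part 1 of Lemma 2.1 can be dropped, even when $S$ is infinite.

**Proposition 5.6.** *Assume H1, H2, H3′ and H4, and fix an observation set $S$.*

1. *Suppose that $X^0_S(\theta)=x_S$ for some $\theta\ne\theta^\star$, and that $aa^*$ is invertible along $X^0(\theta)$. Then $P^{\varepsilon,S}_{\theta^\star}$ is contiguous to $P^{\varepsilon,S}_\theta$, and no estimator is consistent at both points.*
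2. *If $Y_Se=0$ for some $e\ne0$, then no estimator $\check\theta_\varepsilon$ makes $\varepsilon^{-1}(\check\theta_\varepsilon-\theta)$ tight uniformly for $\theta$ near $\theta^\star$.*

*Proof.* For part 1, apply Proposition 5.4 with $f=b(X^0(\theta),\theta)-b(x,\theta^\star)$, so that $v=X^0(\theta)-x$. Then $\mathbb E\|\tilde X-X^0(\theta)\|_\infty^2\le C\varepsilon^2$. By (15) and H1, $\mathbb E\|\zeta\|_2^2\le C$.

Choose $\lambda>0$ such that $a^\dagger$ is bounded within distance $\lambda$ of the path $X^0(\theta)$. Let $\tau$ be the first time at which $|\tilde X_t-X^0_t(\theta)|\ge\lambda$ or $\int_0^t|\zeta|^2\ge n$. Set $\psi=a^\dagger(\tilde X)\zeta\mathbf 1_{[0,\tau]}$. By the Cauchy–Schwarz inequality and Lemma 5.5,

$$P^{\varepsilon,S}_{\theta^\star}(\mathcal A)\le\mathbb P(\tau<\infty)+\big(\mathbb E[\mathcal E^{-1}]\,P^{\varepsilon,S}_\theta(\mathcal A)\big)^{1/2}\le\frac{C\varepsilon^2}{\lambda^2}+\frac Cn+C_{n,\theta}\,P^{\varepsilon,S}_\theta(\mathcal A)^{1/2}.$$

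As $n$ is arbitrary, this is contiguity. It rules out consistency at both points.

For part 2, we have $he\in\mathcal N_S$, so $h_Se=0$. By Theorem 5.1, the total variation distance between $P^{\varepsilon,S}_{\theta^\star+\varepsilon ne}$ and $P^{\varepsilon,S}_{\theta^\star}$ tends to zero for every $n$. For large $n$ this contradicts uniform tightness. ∎

## 6 Appendix

The first two lemmas are standard in nature; compare [7, Section 6].

**Lemma 6.1.** *Let $p>1/\alpha$, and let $\Xi$ be progressive with $\sup_s\|\Xi_s\|_{\mathbf L^p}<\infty$.*

1. *If a bounded function $y\ge0$ satisfies $y\le c_0+c_1(|K|+K^2)\star y$, then $y\le C(c_1)\,c_0$.*
2. *The process $K\star(\Xi\,dB)$ has a continuous version, and $\big\|\,\|K\star(\Xi\,dB)\|_\infty\big\|_{\mathbf L^p}\le C\sup_s\|\Xi_s\|_{\mathbf L^p}$.*
3. *Let $A$ be a bounded deterministic matrix function. There is a kernel $G$ with $|G(t,s)-K(t-s)\mathrm{Id}|\le C(t-s)^{2\alpha}$ such that, for $f$ with square integrable paths, the unique continuous solution of $y=K\star(Ay+f)+K\star(\Xi\,dB)$ is*
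$$y_t=\int_0^tG(t,s)(f_s\,ds+\Xi_s\,dB_s).$$

*Proof.* The $n$-th convolution power of $t^{\beta-1}$ is $\Gamma(\beta)^nt^{n\beta-1}/\Gamma(n\beta)$. Part 1 follows by iteration, with $\beta=2\alpha$.

Extend $K$ by zero to negative arguments. Then (3) gives $\|K(t-\cdot)-K(t'-\cdot)\|_2\le C|t-t'|^\alpha$. Part 2 follows from the BDG and Minkowski inequalities and Kolmogorov's criterion.

For part 3, let $G=\sum_{n\ge1}G^{(n)}$, where $G^{(1)}(t,s)=K(t-s)\mathrm{Id}$ and

$$G^{(n+1)}(t,s)=\int_s^tK(t-s')A_{s'}G^{(n)}(s',s)\,ds' .$$

The convolution formula with $\beta=\alpha+1/2$ gives convergence and the stated bound. The ordinary and stochastic Fubini theorems show that $y$ solves the equation. Uniqueness follows from part 1. ∎

**Lemma 6.2.** *Assume H1 and H2. The map $\theta\mapsto X^0(\theta)$ is continuous on $\Theta$ for the uniform norm. On some closed ball $U\subset\Theta$ centred at $\theta^\star$, it is Lipschitz and differentiable with derivative $Y(\theta)$. The maps $A,F,\sigma,Y$ are $\gamma$-Hölder on $U$ for the uniform norm.*

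*Proof.* By H1 and Lemma 6.1,

$$\|X^0(\theta')-X^0(\theta)\|_\infty\le C\|b(X^0(\theta),\theta')-b(X^0(\theta),\theta)\|_\infty .\tag{17}$$

This proves continuity. Choose $U$ so small that, for every $t$, all the points $(X^0_t(\theta),\theta')$ with $\theta,\theta'\in U$ lie in a ball around $(x_t,\theta^\star)$ on which H2 applies. Then (17) gives the Lipschitz property, and the Hölder property of $A,F,\sigma$ follows. That of $Y$ follows from (4).

Finally, Taylor's formula shows that $X^0(\theta')-X^0(\theta)-Y(\theta)(\theta'-\theta)$ is the image under $G_\theta$ of a function bounded by $C|\theta'-\theta|^{1+\gamma}$. This proves differentiability. ∎

**Lemma 6.3.** *Let $f$ be square integrable, and suppose that $v=K\star f$ vanishes on an observation set $S$. Then*

$$\int_{S^c}\frac{|v_t|^2}{\rho(t)}\,dt\le C\|f\|_2^2,\qquad\|v\|_\infty\le Cm(S)^\alpha\|f\|_2,\qquad\|v\|_2\le Cm(S)^{\alpha+1/2}\|f\|_2 .$$

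*Proof.* Extend $f$ by zero. Multiply $K$ by a smooth cut-off equal to $1$ on $[0,T]$ and to $0$ after $2T$. This does not change $v$ on $[0,T]$, and the new kernel $\bar K$ satisfies (3) on $(0,\infty)$.

Split the Fourier integral of $\bar K$ at $1/|\xi|$ and integrate the second piece by parts. This gives $|\widehat{\bar K}(\xi)|\le C|\xi|^{-\alpha-1/2}$. For an interval $Q$, put

$$[v]_Q^2=\iint_{Q\times Q}\frac{|v_t-v_s|^2}{|t-s|^{2+2\alpha}}\,ds\,dt .$$

By Plancherel's theorem, $[v]_{\mathbb R}^2=C\int|\xi|^{2\alpha+1}|\hat v(\xi)|^2d\xi\le C\|f\|_2^2$. Summing over the components $Q$ of $(0,T)\setminus S$, we obtain

$$\sum_Q[v]_Q^2\le C\|f\|_2^2.\tag{18}$$

The function $v$ is continuous. The Garsia–Rodemich–Rumsey inequality [3] states that

$$|v_t-v_s|\le C_\alpha|t-s|^\alpha[v]_Q\quad\text{for }s,t\in\overline Q,$$

with a constant independent of $Q$. The left endpoint of each component belongs to $S\cup\{0\}$, so $v$ vanishes there. Hence $|v|\le C|Q|^\alpha[v]_Q$ on $Q$. With (18), this gives the last two bounds.

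If the right endpoint of $Q$ belongs to $S$, then $|v_t|\le C\rho(t)^\alpha[v]_Q$ on $Q$. So $\int_Q|v|^2/\rho\le C|Q|^{2\alpha}[v]_Q^2$. On the remaining component, if there is one, $\rho=T$. Summing and using (18) gives the first bound. ∎

*Proof of Lemma 2.1.* By Lemma 6.2, the set

$$\mathcal K=\Big\{\frac{X^0(\theta)-x}{|\theta-\theta^\star|}:\ \theta\in\Theta\setminus\{\theta^\star\}\Big\}\cup\{Ye:\ |e|=1\}$$

is compact in $\mathcal C([0,T],\mathbb R^d)$, and its first part is dense in it. So $S\in\mathcal S_\kappa$ exactly when $\max_S|\varphi|\ge\kappa$ for all $\varphi\in\mathcal K$. Part 1 follows by compactness.

H5 means that $0\notin\mathcal K$. The $L^2$ and uniform norms are then bounded below on $\mathcal K$. The assertions on observation sets in parts 2 and 3 follow because $\mathcal K$ is equicontinuous and its elements vanish at $0$. ∎

*Proof of Proposition 2.2.* Let $|e|=1$, $m=m(S)$ and $g=(h-h_S)e$. Then $e^*(I-I_S)e=\|g\|_2^2\ge0$. The path $v=\mathcal Tg$ vanishes on $S$. It equals $K\star f$ with $f=Av+\sigma g$, and $\|f\|_2\le C\|g\|_2$. With $\beta=(\sigma\sigma^*)^{-1}Fe$, we have $he=\sigma^*\beta$, so

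$$\|g\|_2^2=\int_0^T(he)^*g\,dt=\int_0^T\beta^*(f-Av)\,dt .$$

By H3, $\int_0^tf\,ds=L\star v(t)$. Let $\tilde\beta$ be any continuous function of bounded variation. Integration by parts and Lemma 6.3 give

$$\|g\|_2^2\le C\big(\|\beta-\tilde\beta\|_2+m^{\alpha+1/2}\big)\|g\|_2+\big(|\tilde\beta_T|+\operatorname{Var}\tilde\beta\big)\|L\star v\|_\infty ,\tag{19}$$

where $\operatorname{Var}$ is the total variation. Also $\|L\star v\|_\infty\le Cm^\alpha\|g\|_2$. Since $\tilde\beta$ can be taken arbitrarily close to $\beta$, we get $I_S\to I$ as $m\to0$.

Under H3′, Lemma 6.3 gives the better estimate

$$\|L\star v\|_\infty\le\|L\mathbf 1_{(0,m]}\|_1\|v\|_\infty+\|L\mathbf 1_{(m,T]}\|_2\|v\|_2\le Cm^{1/2}\|g\|_2 .$$

The bound $|I-I_S|\le Cm$ will thus follow from (19) if we can take $\tilde\beta=\beta$. When $\gamma=1$, $\beta_t$ is a Lipschitz function of $x_t$, so it suffices to show that $x$ has bounded variation. For $\lambda>0$ and $t\le T-\lambda$, the equation for $x$ gives

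$$|x_{t+\lambda}-x_t|\le C\int_t^{t+\lambda}|K(s)|\,ds+C\int_0^t|K(t-s)|\,|x_{s+\lambda}-x_s|\,ds .$$

Hence $y(t)=\int_0^t|x_{s+\lambda}-x_s|\,ds$ satisfies $y\le C\lambda+C|K|\star y$. Lemma 6.1 gives $y\le C\lambda$ for every $\lambda$. As $x$ is continuous, it has bounded variation.

For the lower bound, consider the last cell $(T-m,T)$. There, every element of $\mathcal N_S^\perp$ has the form $\sigma_s^*G(T,s)^*w$. By Lemma 6.1,

$$\sigma_s^*G(T,s)^*=K_0(T-s)\big(\sigma_T^*+o(1)\big)$$

uniformly on the cell, and $\sigma_T^*$ is injective. Also $h=h(T)+o(1)$ on the cell. The best approximation of $he$ by such functions has $L^2$ norm $O(m^{1/2})$ on the cell. Therefore

$$\|g\|_2^2\ge\min_{z\in\mathbb R^r}\int_0^m\big|h(T)e-s^{\alpha-1/2}z\big|^2ds+o(m)=\Big(1-\frac{2\alpha}{(\alpha+1/2)^2}\Big)|h(T)e|^2m+o(m).$$

The factor in parentheses equals $(1-2\alpha)^2/(1+2\alpha)^2$. ∎

## References

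[1] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130 (2006).

[2] N. T. Dung, N. T. Hang. Gaussian fluctuations for stochastic Volterra equations with small noise. arXiv:2511.12023.

[3] A. M. Garsia, E. Rodemich, H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* 20 (1970).

[4] J. Gatheral, T. Jaisson, M. Rosenbaum. Volatility is rough. *Quant. Finance* 18 (2018).

[5] V. Genon-Catalot. Maximum contrast estimation for diffusion processes from discrete observations. *Statistics* 21 (1990).

[6] A. Gloter, M. Sørensen. Estimation for stochastic differential equations with a small diffusion coefficient. *Stochastic Process. Appl.* 119 (2009).

[7] A. Gloter, N. Yoshida. Drift estimation for rough processes under small noise asymptotic: trajectory fitting method. arXiv:2503.03347.

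[8] A. Gloter, N. Yoshida. Drift estimation for rough processes under small noise asymptotic: QMLE approach. arXiv:2510.09028, version of May 2026.

[9] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7 (2001).

[10] R. Guy, C. Larédo, E. Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. *Stochastic Process. Appl.* 124 (2014).

[11] J. Hájek. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1 (1972).

[12] Y. Hamaguchi. Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations. arXiv:2304.06683.

[13] Yu. A. Kutoyants. *Identification of Dynamical Systems with Small Noise*. Kluwer, 1994.

[14] L. Le Cam, G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.

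[15] E. Parzen. An approach to time series analysis. *Ann. Math. Statist.* 32 (1961).

[16] M. Sørensen, M. Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. *Bernoulli* 9 (2003).

[17] F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39 (2011).

[18] Z. Wang. Existence and uniqueness of solutions to stochastic Volterra equations with singular kernels and non-Lipschitz coefficients. *Statist. Probab. Lett.* 78 (2008).
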